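# TWO CONTRASTS CONSTRAIN SPACE: A THRESHOLD FOR RECOVERING NON-GAUSSIAN STATES FROM SMALL GAUSSIAN STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The marginal recipe for JEPA world models recovers a Euclidean state linearly when that state is Gaussian, and its guarantee extends to no other law (Klindt et al., 2026). We show that a path criterion in the T-SIGReg family (Anonymous, 2026) escapes this restriction at high frame rate. The criterion tests only $z_1-z_0$ and $z_2-z_0$, at one frequency each. The state may have any positive $C^1$ density of finite Fisher information on $\mathbb R^n$, $n\ge2$. Its displacements over one and two frames must be state-independent Gaussian noise of size $\delta$, plus a Lipschitz drift of size $\delta^2$ and mean zero. This includes irreversible nonlinear diffusions and inertial motion with hidden velocity.

When the latent has dimension $n$, recovery is decided by the ratio of lag-two to lag-one squared displacement. If the prescribed ratio is at least the world's, every measurable encoder within $O(\delta^4)$ of the population optimum is within $O(\delta)$ of a similarity, in truncated $L^1$ on each ball. If it is smaller by a fixed amount, this fails. If it is larger by a fixed amount, any excess $o(\delta)$ still gives vanishing error, and that tolerance is sharp. One fixed target therefore serves every world in the class. No decoder, injectivity or continuity of the encoder is assumed. Adding a marginal term with a fixed weight can destroy the guarantee.

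## 1 INTRODUCTION

A planner that descends latent distance needs that distance to reflect the world. Klindt et al. (2026) prove that alignment under a Gaussian marginal achieves this when the state is a Gaussian Ornstein–Uhlenbeck process. They also prove that no other state law has this guarantee in their class of additive-noise worlds. The obstacle is easy to see. An agent that divides its time between two rooms has a bimodal state, and no invertible linear image of that state is Gaussian.

Anonymous (2026) moves the test from single instants to trajectory windows and treats the temporal directions tested as an experimental design. That paper reports that latent distance then tracks physical distance better, but it leaves identifiability open. It also finds that the designs most sensitive to time are close to *contrasts*, directions whose entries sum to zero. Contrasts cannot see the marginal, so it mixes marginal directions back in.

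We use this blindness. A criterion that ignores the marginal does not ask the state to be Gaussian. The difficulty is that such a criterion pools its statistics over all states, so distortions in different places might cancel. It also sees only short steps, so an encoder might fold one room onto another almost unnoticed. We show that two contrasts exclude both failures. For small Gaussian steps and a latent as wide as the state, the results are these:

- **The recovery.** Near-optimal encoders are close to a rigid motion times a fixed scale, with an explicit rate. The state law need not be Gaussian, and the dynamics need not be linear, reversible or Markov in the rendered state (§3).
- **The mechanism.** The two statistics are moments of one spectral measure. Convexity concentrates that measure, and a rigidity estimate from nonlinear elasticity makes the resulting local information global (§4).
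- **The threshold.** The prescribed profile must be at least as ballistic as the world. Exceeding the world's profile gives a stronger guarantee than matching it, so the profile need not be measured (§3.3, §5).

## 2 RELATED WORK

Klindt et al. (2026) allow all measurable encoders and prove stability, for Gaussian states. Zhang et al. (2026) add linear-Gaussian control. Nicollier et al. (2026) reach manifolds, provided the density is a restricted Gaussian, the coordinates are the slowest eigenfunctions and the target is the true state law. PairSIGReg (Wang & Gao, 2026) tests consecutive embeddings jointly, and its guarantee is for Gaussian factors and information-preserving encoders. Each of these fixes the form of the state law. Temporally centred SIGReg (Liu et al., 2026) and temporal straightening (Wang et al., 2026) are the practical methods closest to our criterion.

That additive noise determines coordinates is an older idea. Singer & Coifman (2008) use local covariances, Peterfreund et al. (2020) use bursts of samples and a decoder, and Hasan et al. (2020) identify a generative model. Contrastive and entropy-based objectives identify nonlinear latent dynamics at their exact optimum (González Laiz et al., 2025; Mikulasch & Zenke, 2026), without needing small steps. Tehranchi (2013) proves that a map sending Brownian motion to Brownian motion is affine. These arguments have access to transition laws or covariances state by state. Ours has two pooled numbers per channel direction, matched only approximately.

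Three tools are borrowed. Comparing two lags is the Chapman–Kolmogorov test of Markov state modelling (Prinz et al., 2011). Reading a phase gradient from the current of a nearly unimodular function is standard in Ginzburg–Landau theory. Geometric rigidity is due to Friesecke et al. (2002), and Buchholz & Schölkopf (2024) applied it to nearly isometric mixing functions. We need its version for fields with curl (Müller et al., 2014; Conti & Garroni, 2021), because our encoder may have no derivative at all.

## 3 THE STATE, RECOVERED FROM TWO CONTRASTS

### 3.1 Setup and the world

Fix $n\ge2$, $K\ge5$, a frequency $\omega>0$, a ball $\Omega\subset\mathbb R^n$, and a positive $C^1$ density $p$ with $\int|\nabla p|^2/p<\infty$. Positive constants $c,C$, including those implicit in $O(\cdot)$ and $\asymp$, depend only on these choices. The step $\delta$ is always below a threshold with the same dependence.

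**Definition 1** (world). A *world* with step $\delta$ and *clock ratio* $\alpha\in[1+1/K,4]$ is a random triple $(x_0,x_1,x_2)$ with $x_0\sim p$ such that, for $\ell=1,2$, we have $\mathbb E[x_\ell-x_0]=0$ and

$$x_\ell=x_0+\delta\sigma_\ell\,\xi_\ell+\delta^2\,b_\ell(x_0,\delta\xi_\ell,\theta_\ell),\qquad \sigma_1^2=1,\quad\sigma_2^2=\alpha.\tag{1}$$

For each $\ell$, the state $x_0$, the noise $\xi_\ell\sim\mathcal N(0,I_n)$ and the auxiliary randomness $\theta_\ell$ are independent. The function $b_\ell$ is $K$-Lipschitz in its first two arguments, and $\mathbb E|b_\ell(x_0,0,\theta_\ell)|^2\le K$.

To leading order, $\alpha$ is the mean squared displacement at lag two divided by that at lag one. It is 2 for diffusive motion and 4 for ballistic motion. Noise with a fixed nonsingular covariance reduces to (1) by a linear change of coordinates.

**Proposition 1** (diffusive and inertial worlds). *Let $p$ have a second moment. Sampled at a short interval $\tau$, each of the following is a world, with $K$ independent of $\tau$.*

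*(i) A stationary solution of $dx=\beta(x)\,dt+dB$ with law $p$ and Lipschitz drift $\beta$, not necessarily a gradient. Here $\delta^2=\tau$ and $\alpha=2$.*

*(ii) The position in $dx=\dot x\,dt$, $d\dot x=(\beta(x)-\gamma\dot x)\,dt+\sqrt{2\gamma}\,dB$ at equilibrium, where $\gamma>0$ and $\beta=\nabla\log p$ is Lipschitz. Here $2<\alpha<4$.*

Frames are an injective rendering of the state, with measurable inverse. An encoder is thus an arbitrary measurable map $f:\mathbb R^n\to\mathbb R^d$, and $z_\ell=f(x_\ell)$.

### 3.2 Testing two lags at one frequency

Choose a *prescribed ratio* $\alpha_*\in(1,K]$, and put $\Lambda_1=e^{-\omega^2/2}$ and $\Lambda_2=\Lambda_1^{\alpha_*}$. With $v$ uniform on $\mathbb S^{d-1}$, define

$$\varphi_\ell(v)=\mathbb E\,e^{i\omega\,v\cdot(z_\ell-z_0)/\delta},\qquad \mathcal L(f)=\mathbb E_v\big[\,|\varphi_1(v)-\Lambda_1|^2+|\varphi_2(v)-\Lambda_2|^2\,\big].\tag{2}$$

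This is population T-SIGReg for the separable sketches $(e_\ell-e_0)\otimes v$ and the profile

$$1-\kappa_1=\delta^2/2,\qquad 1-\kappa_2=\alpha_*(1-\kappa_1),$$

with one change. The two standardised sketches are tested at the single frequencies $\omega$ and $\sqrt{\alpha_*}\,\omega$, instead of on a grid.

The $\delta$ in (2) only sets the latent's unit of length. The profile is a positive definite autocorrelation when $\alpha_*<4-\delta^2$, but (2) makes sense beyond that range, and we will use it there.

### 3.3 The criterion recovers the state

For $d=n$ and a scale $s>0$, let

$$\operatorname{err}_s(f)=\inf_{Q\in O(n),\ w\in\mathbb R^n}\ \int_\Omega\min\{|f(x)-sQx-w|,\,1\}\,dx .$$

The truncation is needed because a bounded statistic cannot control the size of $f$ on a tiny set.

> **Theorem 1** (two contrasts recover the state). *In any world, let $d=n$ and $\alpha_*\ge\alpha$. There is a scale $s\in[1,\sqrt{\alpha_*/\alpha}]$, depending only on $\omega,\alpha,\alpha_*$, such that for every $\Delta\ge0$ and every measurable $f$ with $\mathcal L(f)\le\mathcal L(s\,\mathrm{id})+\Delta$,*
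>
> $$\operatorname{err}_s(f)\le C\Big(\delta+\frac1\delta\min\Big\{\sqrt\Delta,\ \frac{\Delta}{\alpha_*-\alpha}\Big\}\Big).\tag{3}$$
>
> *In particular, (3) holds whenever $\mathcal L(f)\le\inf\mathcal L+\Delta$. When $\alpha_*=\alpha$, the minimum is read as $\sqrt\Delta$.*

The theorem follows from Propositions 2 and 3 below. When the right side is small, the latent distance $|f(x)-f(y)|$ is close to $s|x-y|$ for most pairs in $\Omega$. This covers pairs whose separation is of order $1/\delta$ step lengths, although the criterion looks only two frames ahead.

A matched profile needs $\Delta=o(\delta^2)$. A profile that overshoots by a fixed amount needs only $\Delta=o(\delta)$, which leaves room for the prediction loss.

**Corollary 1** (one target for every world). *Let $d=n$, $\alpha_*=5$ and $\lambda>0$. Consider the objective $\mathbb E|\hat z_1-z_1|^2+\lambda\mathcal L(f)$, over measurable encoders and any class of predictors that contains $\hat z_1=z_0$. In every world, each encoder–predictor pair within $\Delta$ of the infimum satisfies*

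$$\operatorname{err}_s(f)\le C(1+1/\lambda)(\delta+\Delta/\delta).$$

*Proof.* The encoder $s\,\mathrm{id}$ with the copying predictor has prediction loss $O(\delta^2)$. Hence $\mathcal L(f)\le\mathcal L(s\,\mathrm{id})+(C\delta^2+\Delta)/\lambda$. Apply (3) with $\alpha_*-\alpha\ge1$. ∎

## 4 ENCODERS ARE MEASURES ON A CURVE

### 4.1 The drift drops out

Each channel direction gives a unimodular function $u_v=e^{i\omega v\cdot f/\delta}$, and $\phi_v=\sqrt p\,u_v$ has unit $L^2$ norm. Under the unitary Fourier transform, $|\hat\phi_v(k)|^2dk$ is a probability measure. Let $m_v$ be its image under $k\mapsto t=e^{-\delta^2|k|^2/2}$.

**Lemma 1** (two moments of one measure). *Uniformly over measurable $f$ and over $v$,*

$$\operatorname{Re}\varphi_1(v)=\int t\,dm_v+O(\delta^2),\qquad \operatorname{Re}\varphi_2(v)=\int t^\alpha\,dm_v+O(\delta^2).$$

The order of the error matters. A fold changes the statistics by $O(\delta)$, and the drift changes the law of a pair of frames by the same order. But the drift's leading contribution is odd under exchanging the two frames, and the real part removes it (Appendix A.2).

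### 4.2 The target selects one wavelength

Up to $O(\delta^2)$, the real parts therefore lie in the convex hull of the curve $t\mapsto(t,t^\alpha)$. The encoders $x\mapsto ax$ lie on the curve itself. If $\alpha_*\ge\alpha$, the target $(\Lambda_1,\Lambda_2)$ lies on or below the curve. Its nearest point in the hull is then an extreme point, which only a point mass $m_v$ can produce.

That point is $P_*=(t_*,t_*^\alpha)$, where $t_*\in[\Lambda_2^{1/\alpha},\Lambda_1]$ solves

$$\Lambda_1-t=\alpha t^{\alpha-1}(t^\alpha-\Lambda_2).\tag{4}$$

On this interval the left side decreases to zero and the right side increases from zero, so there is exactly one root. Define $s>0$ by $t_*=\Lambda_1^{s^2}$, and set

$$\mathcal L_*=|P_*-(\Lambda_1,\Lambda_2)|^2,\qquad \varepsilon_v=\delta^2+\int(t-t_*)^2\,dm_v,\qquad \varepsilon=\mathbb E_v\,\varepsilon_v .$$

**Proposition 2** (the excess controls the spread). *Under the hypotheses of Theorem 1,*

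$$\varepsilon\le C\big(\delta^2+\min\{\sqrt\Delta,\ \Delta/(\alpha_*-\alpha)\}\big).$$

### 4.3 One wavelength forces a rigid motion

**Proposition 3** (rigidity). *Let $\alpha_*\ge\alpha$ and let $f$ be measurable. If $d=n$, then $\operatorname{err}_s(f)\le C\varepsilon/\delta$. If $d>n$, then $\varepsilon\ge c_d$, where $c_d>0$ may also depend on $d$.*

Small $\varepsilon$ says that $u_v$ nearly solves a Helmholtz equation. Since $|u_v|=1$, its phase gradient must then have nearly constant length. The identity $u_v\bar u_{v'}=u_{v-v'}$, for directions at $60^\circ$, turns these lengths into angles. The result is a smooth matrix field that is nearly orthogonal outside a set of volume $O(\varepsilon)$ (Appendix A.4).

That field varies on scale $\delta$. Its curl and its changes of orientation therefore have total mass $O(\varepsilon/\delta)$, and geometric rigidity makes it nearly constant. Finally the phases are unwrapped along segments (Appendix A.5).

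## 5 WHICH HYPOTHESES DOES THE RECOVERY NEED?

### 5.1 The profile must not fall short

> **Theorem 2** (the threshold is the world's clock). *In any world, let $d=n$ and $1<\alpha_*\le\alpha-1/K$. Then some encoder has $\mathcal L(f)\le C\delta^4$ and*
>
> $$\int_\Omega\min\{|f-f'|,1\}\,dx\ge c\quad\text{for every affine } f'.$$

At the same tolerance, Theorem 1 gives error $O(\delta)$.

An AR(1) profile has $\alpha_*=1+\rho=2-\delta^2/2$. It therefore falls short in every world with $\alpha\ge2+1/K$. In a diffusive world it changes $\sqrt{\mathcal L}$ by only $O(\delta^2)$ from the matched profile, so the $\sqrt\Delta$ bound of (3) survives.

The four profiles measured by Anonymous (2026) have ratios of about 2.3, 2.5, 2.8 and 2.2, all beyond any AR(1) prior. Those experiments lie outside our hypotheses, so the comparison is only suggestive.

### 5.2 The tolerance, the marginal and the width

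**Proposition 4** (the tolerance is sharp). *Let $d=n$ and $\alpha_*\ge\alpha$. The encoder that folds $\mathbb R^n$ along a hyperplane and multiplies by $s$ has*

$$\mathcal L\le\inf\mathcal L+C\big(\delta^2+(\alpha_*-\alpha)\delta\big).$$

A fold through the centre of $\Omega$ has error of order one. By (3), any excess of smaller order than this bound forces the error to vanish.

Write $\mathrm{SIGReg}(f)$ for the population sliced Epps–Pulley statistic of $f(x_0)$, with Gaussian frequency weight.

**Proposition 5** (a marginal term can destroy recovery). *Let $d=n$ and $\alpha_*\ge2$. There is a reversible diffusion with the following property. For every fixed $\eta>0$, as $\delta\to0$, all encoders within $o(1)$ of the infimum of $\mathcal L+\eta\,\mathrm{SIGReg}$ stay bounded away from the affine maps, in the distance $\mathbb E\min\{|f(x_0)-f'(x_0)|,1\}$.*

The example has two rooms. Folding one onto the other gains a constant in the marginal term and costs only $O(\delta)$ in the contrasts.

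**Proposition 6** (the criterion finds the dimension). *Let $\alpha_*\ge\alpha$. For $d\le n$, $\inf\mathcal L=\mathcal L_*+O(\delta^2)$. For each $d>n$ there is $c_d'>0$ such that $\inf\mathcal L\ge\mathcal L_*+c_d'$ for all sufficiently small $\delta$.*

Thus $n$ is the last width before the optimal value jumps.

## 6 CONCLUSION AND LIMITATIONS

A sliced Gaussian test can recover a non-Gaussian state if it is applied to motion. For the two-contrast criterion, the guarantee holds on one side of the world's clock and fails on the other, and it is strongest when the target cannot be reached.

The recovery is approximate and needs small steps. The noise must be Gaussian to leading order and independent of the state, which excludes hard walls and curved state spaces. The constants depend on the dimension and on how well $p$ covers $\Omega$.

The tested latent must have width $n$. For a wider network, Theorem 1 applies to an $n$-dimensional head, but not to a test of all the channels. The results concern the population criterion (2). They say nothing about whether gradient descent finds a near-optimum, and we report no experiments.

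## A STATEMENTS AND PROOFS

Beyond textbook analysis we use one result. Put $n'=n/(n-1)$.

**Rigidity estimate** (Müller et al., 2014, for $n=2$; Conti & Garroni, 2021, in general). *For every smooth $M:\bar\Omega\to\mathbb R^{n\times n}$ there is $Q\in SO(n)$ with*

$$\|M-Q\|_{L^{n'}(\Omega)}\le C(n,\Omega)\Big(\|\operatorname{dist}(M,SO(n))\|_{L^{n'}(\Omega)}+\|\operatorname{curl}M\|_{L^1(\Omega)}\Big),\tag{5}$$

*where the curl is taken row by row.*

### A.1 Proof of Proposition 1

Both processes solve

$$x(r)=x_0+Y_r+\int_0^rH(r-r')\,\beta(x(r'))\,dr',$$

where $Y$ is a centred Gaussian process with i.i.d. coordinates, independent of $x_0$. Let $V(r)$ be the variance of one coordinate of $Y_r$, and set $\delta^2=V(\tau)$ and $\alpha=V(2\tau)/V(\tau)$.

In (i), $Y=B$ and $H=1$. In (ii), $Y$ is the integral of a stationary Ornstein–Uhlenbeck velocity, $H(r)=(1-e^{-\gamma r})/\gamma$ and $V(r)=2\int_0^rH$. Its consecutive increments are positively but not perfectly correlated, so $2<\alpha<4$. In both cases $V$ is increasing and $\int_0^{2\tau}H\le2\delta^2$.

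For $r\le\ell\tau$, Gaussian regression gives $Y_r=c_rY_{\ell\tau}+\theta_\ell(r)$, with $|c_r|\le1$ and $\theta_\ell$ independent of $Y_{\ell\tau}=\delta\sigma_\ell\xi_\ell$. For small $\delta$, the integral equation is a contraction in the supremum norm with factor at most $1/2$. Its solution is therefore uniformly Lipschitz in $(x_0,\delta\xi_\ell)$, and so is

$$b_\ell=\delta^{-2}\int_0^{\ell\tau}H(\ell\tau-r)\,\beta(x(r))\,dr .$$

The contraction also gives $|b_\ell(x_0,0,\theta_\ell)|\le C(1+|x_0|+\sup|\theta_\ell|)$, which is bounded in $L^2$. Here $C$ may depend on $\beta$. Stationarity gives $\mathbb E[x_\ell-x_0]=0$. ∎

### A.2 Proof of Lemma 1

Fix $\ell$ and $v$. The function $S(x,y)=\operatorname{Re}\,u_v(y)\bar u_v(x)$ is symmetric and bounded by 1, and $\operatorname{Re}\varphi_\ell=\mathbb E\,S(x_0,x_\ell)$. Let $G_\ell$ be the density of $\delta\sigma_\ell\xi_\ell$. We condition on $\theta_\ell$, write $\bar b(x)=b_\ell(x,0,\theta_\ell)$, and average the errors over $\theta_\ell$.

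*Freezing the drift.* Given $x_0$, we have $x_\ell=x_0+\delta^2\bar b(x_0)+\delta\sigma_\ell T(\xi_\ell)$, where $T(0)=0$ and $T-\mathrm{id}$ is $K\delta^2$-Lipschitz. So $T$ is a bi-Lipschitz bijection with $\det\nabla T=1+O(\delta^2)$. Let $\mathsf g$ be the standard Gaussian density. By a change of variables, replacing $T(\xi_\ell)$ by $\xi_\ell$ changes $\mathbb ES$ by at most

$$\int|\mathsf g(\xi)-\mathsf g(T\xi)\det\nabla T(\xi)|\,d\xi\le C\delta^2\int(1+|\xi|^2)e^{-|\xi|^2/8}\,d\xi=O(\delta^2).$$

*Expanding.* The pair now has density $p(x)G_\ell(y-x-\delta^2\bar b(x))$. The second derivatives of $G_\ell$ have $L^1$ norm $O(\delta^{-2})$. By Taylor's formula, this density is within $C\delta^2\int p|\bar b|^2$ in $L^1$ of

$$p(x)G_\ell(y-x)-\delta^2\,(p\bar b)(x)\cdot\nabla G_\ell(y-x).$$

*The odd term.* Since $S$ is symmetric and $\nabla G_\ell$ is odd, the second term contributes at most

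$$\frac{\delta^2}2\iint|(p\bar b)(x)-(p\bar b)(y)|\,|\nabla G_\ell(y-x)|\,dx\,dy\le\frac{\delta^2}2\,\|\nabla(p\bar b)\|_1\int|w|\,|\nabla G_\ell(w)|\,dw .$$

The last integral equals $n$. By Cauchy–Schwarz,

$$\|\nabla(p\bar b)\|_1\le C+\Big(\int|\nabla p|^2/p\Big)^{1/2}\Big(\int p|\bar b|^2\Big)^{1/2}.$$

So the averaged contribution is $O(\delta^2)$.

*The even term.* In the first term, symmetry lets us replace $p(x)$ by

$$\tfrac12\big(p(x)+p(y)\big)=\sqrt{p(x)p(y)}+\tfrac12\big(\sqrt{p(x)}-\sqrt{p(y)}\big)^2 .$$

The square contributes at most $C\delta^2\|\nabla\sqrt p\|_2^2$. What remains is

$$\langle\phi_v,G_\ell*\phi_v\rangle=\int t^{\sigma_\ell^2}\,dm_v .\qquad∎$$

### A.3 Proof of Proposition 2

*Linear encoders.* Let $f(x)=ax$ with $0\le a\le K$, and put $k=a\omega v$. Since $|b_\ell-\bar b|\le K\delta|\xi_\ell|$,

$$\varphi_\ell=\mathbb E\big[e^{i\sigma_\ell k\cdot\xi_\ell}(1+i\delta\,k\cdot\bar b)\big]+O(\delta^2).$$

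Here $\bar b$ is independent of $\xi_\ell$, and $\mathbb Eb_\ell=0$ gives $\mathbb E\bar b=O(\delta)$. Hence

$$\varphi_\ell(v)=\Lambda_1^{a^2\sigma_\ell^2}+O(\delta^2).\tag{6}$$

*An identity.* Put $g=t_*^\alpha-\Lambda_2\ge0$ and $a_*=\alpha t_*^{\alpha-1}\le4$. By (4), $P_*-(\Lambda_1,\Lambda_2)=g\,(-a_*,1)$. Also

$$g\le\Lambda_1^\alpha-\Lambda_1^{\alpha_*}\le g+4(\Lambda_1-t_*)\le17g,$$

so $g\asymp\alpha_*-\alpha$. For any $d$ and any $f$, write $\varphi=(\varphi_1,\varphi_2)$ and

$$\Phi=\mathbb E_v\big[(\operatorname{Re}\varphi_2-t_*^\alpha)-a_*(\operatorname{Re}\varphi_1-t_*)\big].$$

Expanding the square around $P_*$ and using Cauchy–Schwarz gives

$$\mathcal L(f)-\mathcal L_*=\mathbb E_v|\varphi-P_*|^2+2g\Phi\ \ge\ \Phi^2/17+2g\Phi.\tag{7}$$

*Convexity.* The number $t_*$ stays in a compact subset of $(0,1)$, and $\alpha\ge1+1/K$. Taylor's formula with integral remainder therefore gives $t^\alpha-t_*^\alpha-a_*(t-t_*)\ge c(t-t_*)^2$ on $[0,1]$. Integrating against $m_v$ and applying Lemma 1,

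$$\Phi\ge c\,\varepsilon-C\delta^2,\qquad\text{and hence}\qquad\inf\mathcal L\ge\mathcal L_*-Cg\delta^2.\tag{8}$$

*Comparison.* By (6) and the equality in (7), $\mathcal L(s\,\mathrm{id})\le\mathcal L_*+C(\delta^4+g\delta^2)$. The hypothesis on $f$ then yields

$$\Phi^2/17+2g\Phi\le\Delta+C(\delta^4+g\delta^2).$$

Either $\Phi\le C'\delta^2$ for a suitable constant $C'$, or half of the left side absorbs the last term. In the second case $\Phi^2/34+g\Phi\le\Delta$, so $\Phi\le C\min\{\sqrt\Delta,\Delta/g\}$. In both cases (8) gives the claim. ∎

### A.4 Proof of Proposition 3: a nearly orthogonal field

Put $F=f/s$ and $\hbar=\delta/(s\omega)\asymp\delta$, so that $u_v=e^{iv\cdot F/\hbar}$. Write $\partial=\hbar\nabla$, and let $\partial^2$ be $\hbar^2$ times the Laplacian. Since $\delta^2\le\varepsilon\le2$,

$$\hbar\le C\sqrt\varepsilon,\qquad\sqrt\varepsilon\le C\varepsilon/\hbar .$$

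In this subsection $d\ge n$, and constants may also depend on $d$.

**Step 1: smoothing.** Fix a real $\chi\in C_c^\infty$ equal to 1 near $\bar\Omega$. By Plancherel, $\|G_1*\phi_v-t_*\phi_v\|_2^2\le\varepsilon_v$. The function $\chi/\sqrt p$ is bounded and Lipschitz, so multiplication by it commutes with convolution by $G_1$ up to $O(\delta)$ in $L^2$ operator norm. Therefore

$$\|G_1*(\chi u_v)-t_*\chi u_v\|_2\le C\sqrt{\varepsilon_v}.\tag{9}$$

Let $\Psi$ be smooth, real and radial, equal to 1 on $|k|\le2$ and to 0 on $|k|\ge3$. Let $U_v$ and $U_0$ be the images of $\chi u_v$ and $\chi$ under the Fourier multiplier $\Psi(\hbar k)$. This multiplier is convolution with a rescaled Schwartz function of integral one. Hence $U_v$ and its first two $\partial$-derivatives are uniformly bounded, and $U_0-\chi$ is $O(\hbar)$ in both $L^2$ and $C^2$.

Convolution by $G_1$ has multiplier $t_*^{|\hbar k|^2}$. The function $t_*^{|k|^2}-t_*$ vanishes only on the unit sphere, and there to first order. It is bounded away from zero for $|k|\ge2$. Thus

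$$|1-\Psi(k)|+\big|(1-|k|^2)\Psi(k)\big|\le C\,\big|t_*^{|k|^2}-t_*\big| ,$$

and (9) gives

$$\|U_v-\chi u_v\|_2+\|(\partial^2+1)U_v\|_2\le C\sqrt{\varepsilon_v}.\tag{10}$$

**Step 2: a simplex of directions.** Take unit vectors $v_1,\dots,v_d$ with $v_i\cdot v_j=1/2$ for $i\ne j$. They form a basis, and their pairwise differences are also unit vectors. By averaging over rotations of this configuration, we may choose it so that $\varepsilon_v\le C\varepsilon$ for every $v_i$ and every $v_i-v_j$. The subscripts $i$ and $ij$ will refer to these directions.

We have $|\chi u_v|^2=\chi^2$ and $(\chi u_i)\overline{(\chi u_j)}=\chi\cdot\chi u_{ij}$. By (10), for the chosen directions the functions

$$|U_v|^2-U_0^2\qquad\text{and}\qquad U_i\bar U_j-U_0U_{ij}$$

have $L^2(\mathbb R^n)$ norm at most $C\sqrt\varepsilon$. Their Fourier transforms are supported in $|k|\le6/\hbar$, so their first two $\partial$-derivatives obey the same bound.

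Write $X\approx Y$ when $\|X-Y\|_{L^2(\Omega)}\le C\sqrt\varepsilon$. This relation is preserved under multiplication by bounded functions. We have shown

$$|U_v|^2\approx1,\quad\partial|U_v|^2\approx0,\quad\partial^2|U_v|^2\approx0,\quad U_i\bar U_j\approx U_{ij},\quad\partial(U_i\bar U_j)\approx\partial U_{ij}.\tag{11}$$

**Step 3: lengths and angles.** Let $J_v=\operatorname{Im}(\bar U_v\,\partial U_v)$. Multiplying the identity $\bar U_v\partial U_v=\frac12\partial|U_v|^2+iJ_v$ by $U_v$ gives $\partial U_v\approx iJ_vU_v$. Then by (10) and (11),

$$0\approx\tfrac12\partial^2|U_v|^2=|\partial U_v|^2+\operatorname{Re}(\bar U_v\,\partial^2U_v)\approx|J_v|^2-1 .$$

The last two relations of (11) give $(J_i-J_j)U_{ij}\approx J_{ij}U_{ij}$, and hence $J_i-J_j\approx J_{ij}$. Each of $J_i$, $J_j$ and $J_{ij}$ has squared length $\approx1$, so $J_i\cdot J_j\approx1/2$.

Define the $d\times n$ matrix field $A$ by $A^\top v_i=J_i$. Then $v_i^\top AA^\top v_j\approx v_i\cdot v_j$ for all $i,j$, that is,

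$$AA^\top\approx I_d.\tag{12}$$

If $d>n$, then $AA^\top$ is singular at every point, and (12) forces $\varepsilon\ge c_d$. This proves the second claim of Proposition 3.

### A.5 Proof of Proposition 3: from the field to the encoder

Now let $d=n$. Using the Frobenius norm, set

$$\Theta=|AA^\top-I|^2+\sum_i(|U_i|^2-1)^2 .$$

Then $\int_\Omega\Theta\le C\varepsilon$ and $|\nabla\Theta|\le C/\hbar$. Where $\Theta\le1/4$, the matrix $A$ is invertible and $|U_i|^2\ge1/2$.

Where no $U_i$ vanishes, define $\tilde A$ by

$$\tilde A^\top v_i=J_i/|U_i|^2=\hbar\nabla\arg U_i .$$

Its rows are locally gradients. Wherever all $|U_i|\ge1/2$, it is bounded and $|\tilde A-A|\le C\sqrt\Theta$.

**Step 4: one orientation dominates.** Take a smooth $\zeta:[0,\infty)\to[0,1]$ equal to 1 on $[0,1/8]$ and to 0 on $[1/4,\infty)$. Put

$$\zeta_\pm=\zeta(\Theta)\,\mathbf 1\{\pm\det A>0\}.$$

Both functions are smooth, since $\det A\ne0$ on the support of $\zeta(\Theta)$. In $\Omega$ their gradients vanish outside $\mathcal B=\{x\in\Omega:\Theta>1/8\}$, and $|\mathcal B|\le C\varepsilon$. Hence

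$$\|\nabla\zeta_\pm\|_{L^1(\Omega)}\le C\varepsilon/\hbar.\tag{13}$$

Let $\bar\zeta$ be the mean of $\zeta_+$ on $\Omega$. The Sobolev–Poincaré inequality gives $\|\zeta_+-\bar\zeta\|_{L^{n'}}\le C\varepsilon/\hbar$. Outside $\mathcal B$, one of $\zeta_\pm$ is 1 and the other is 0.

If $\bar\zeta\ge1/2$, then, using $1/n'\ge1/2$,

$$|\{x\in\Omega:\zeta_+\ne1\}|^{1/n'}\le|\mathcal B|^{1/n'}+2\|\zeta_+-\bar\zeta\|_{L^{n'}}\le C\varepsilon/\hbar.\tag{14}$$

If $\bar\zeta<1/2$, the same bound holds for $\zeta_-$. In that case Step 5 applies to $\zeta_-$, after multiplying $A$ and $\tilde A$ on the left by a fixed reflection.

**Step 5: the field is nearly constant.** Let $M=\zeta_+\tilde A$, extended by zero. It is smooth and bounded. Since $\tilde A$ is curl-free, (13) gives $\|\operatorname{curl}M\|_{L^1}\le C\varepsilon/\hbar$.

Where $\zeta_+=1$ we have $\det A>0$, so both $|M-A|$ and $\operatorname{dist}(M,SO(n))$ are at most $C\sqrt\Theta$. Elsewhere both are bounded. By (14) and $n'\le2$, both have $L^{n'}$ norm at most $C\varepsilon/\hbar$. The rigidity estimate (5) now supplies $Q\in O(n)$ with

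$$\int_\Omega|A-Q|\le C\varepsilon/\hbar.\tag{15}$$

**Step 6: unwrapping one short step.** So far $F$ has entered only through phases modulo $2\pi$. Put

$$\mathcal E=\Theta+\mathbb E_v|U_v-u_v|^2+\sum_i|U_i-u_i|^2 .$$

By (10), $\int_\Omega\mathcal E\le C\varepsilon$. Call $x\in\Omega$ *good* if $\mathcal E(x)\le c_0^2$, where $c_0$ is a sufficiently small constant.

Let $x,x'$ be good with $|x'-x|\le c_0\hbar$, and set $W=(F(x')-F(x))/\hbar$. Since $|\nabla U_v|\le C/\hbar$,

$$\mathbb E_v|e^{iv\cdot W}-1|^2=\mathbb E_v|u_v(x')-u_v(x)|^2\le Cc_0^2 .$$

As a function of $W$, the left side is continuous, positive for $W\ne0$ and quadratic near zero. It tends to 2 at infinity, because the Fourier transform of the sphere decays when $n\ge2$. It is therefore at least $c\min\{|W|^2,1\}$, and so $|W|\le Cc_0$.

Along the segment from $x$ to $x'$ we have $|U_i-u_i(x)|\le Cc_0\le1/2$. Let $\vartheta_i$ be the increment of a continuous argument of $U_i$ along this segment. Then $|\vartheta_i|\le Cc_0$, and

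$$|e^{i\vartheta_i}-e^{iv_i\cdot W}|\le2\sqrt{\mathcal E(x)}+2\sqrt{\mathcal E(x')} .$$

Both angles are less than 1 in absolute value, so their difference obeys the same bound up to a constant. Moreover, $\hbar\vartheta_i$ is the line integral of $\tilde A^\top v_i$ along the segment. The $v_i$ form a basis, so

$$|F(x')-F(x)-Q(x'-x)|\le C\hbar\big(\sqrt{\mathcal E(x)}+\sqrt{\mathcal E(x')}\big)+C\int_{[x,x']}\big(|A-Q|+\sqrt{\mathcal E}\big),\tag{16}$$

where the integral is with respect to length.

**Step 7: chaining.** Draw $x,y$ independently and uniformly from $\Omega$, and let $y_r=(1-r)x+ry$. For each $r\in[0,1]$, the point $y_r$ lies in $\Omega$ and has density at most $2^n/|\Omega|$. This follows by conditioning on the endpoint with the smaller weight.

Let $N=\lceil\operatorname{diam}\Omega/(c_0\hbar)\rceil$. By Markov's inequality and a union bound, all the nodes $y_{j/N}$ are good, except with probability at most $CN\varepsilon\le C\varepsilon/\hbar$. When they are good, summing (16) gives

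$$|F(y)-F(x)-Q(y-x)|\le C\hbar\sum_{j=0}^N\sqrt{\mathcal E(y_{j/N})}+C\int_0^1\big(|A-Q|+\sqrt{\mathcal E}\big)(y_r)\,dr .$$

By (15), the right side has expectation at most $C(\sqrt\varepsilon+\varepsilon/\hbar)$. Hence

$$\mathbb E\min\{|F(y)-F(x)-Q(y-x)|,1\}\le C\varepsilon/\hbar .$$

Fix an $x$ for which the conditional expectation obeys this bound, and take $w=s(F(x)-Qx)$. Then $\operatorname{err}_s(f)\le C\varepsilon/\delta$. This completes Proposition 3 and, with Proposition 2, proves Theorem 1. ∎

### A.6 Proof of Theorem 2

Let $a^2=(\alpha_*-1)/(\alpha-1)<1$, $t=\Lambda_1^{a^2}$ and $\nu=\sqrt{\Lambda_1/t}$. Then $\nu\le1-c$, and

$$\nu^2t=\Lambda_1,\qquad\nu^2t^\alpha=\Lambda_2 .$$

Tile $\mathbb R^n$ by cubes of side $\varrho$. Independently on each cube, set $f(x)=ax$ with probability $\nu$. Otherwise let $f$ be constant on the cube, equal to a fresh standard Gaussian vector. Averaged over this random encoder, $u_v(x)$ has mean

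$$\nu\,e^{ia\omega v\cdot x/\delta}+O\big(e^{-\omega^2/(2\delta^2)}\big).$$

Expand $|\varphi_\ell-\Lambda_\ell|^2$ using two independent windows. The four states involved are almost surely distinct, since each pair $(x_0,x_\ell)$ has a density by Appendix A.2. As $\varrho\to0$ they lie in four different cubes with probability tending to one. By (6), the mean of $|\varphi_\ell-\Lambda_\ell|^2$ therefore tends to

$$\big|\nu^2t^{\sigma_\ell^2}-\Lambda_\ell+O(\delta^2)\big|^2=O(\delta^4).$$

Fix $\varrho$, less than half the radius of $\Omega$, so small that $\mathbb E\,\mathcal L(f)\le C\delta^4$.

Let $\Omega'$ be the concentric ball of half the radius, let $e$ be a coordinate vector, and put

$$X=\int_{\Omega'}\min\{|f(x+\varrho e)-2f(x)+f(x-\varrho e)|,1\}\,dx .$$

Second differences annihilate affine maps, so $X\le4\int_\Omega\min\{|f-f'|,1\}$ for every affine $f'$. With probability $1-\nu$, the middle value is a standard Gaussian independent of the other two. Thus $\mathbb EX\ge c$.

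Since $X\le|\Omega|$, we have $X\ge c/2$ with probability at least some $c'>0$. By Markov's inequality, $\mathcal L(f)\le C'\delta^4$ with probability greater than $1-c'$. Some realisation has both properties. ∎

### A.7 Proofs of Propositions 4–6

*Proposition 4.* The coordinate of $x_0$ normal to the hyperplane has density at most $\|\nabla p\|_1<\infty$. Also $|\delta^2b_\ell|\le\delta$, except with probability $O(\delta^2)$. So $x_0$ and $x_\ell$ lie on opposite sides with probability $O(\delta)$.

On each side the fold is $s$ times a rigid motion, and $\xi_\ell$ is isotropic and independent of $x_0$. Hence $\varphi=P_*+O(\delta)$. The equality in (7) gives $\mathcal L\le\mathcal L_*+C(\delta^2+g\delta)$, and (8) completes the proof. ∎

*Proposition 5.* Let $e$ be the first coordinate vector, and let $p$ be the equal mixture of $\mathcal N(\pm Re,s^{-2}I)$. Take the diffusion with the Lipschitz drift $\frac12\nabla\log p$. The fold

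$$f_R(x)=s\big(|x^{(1)}|-R,\ x^{(2)},\dots,x^{(n)}\big)$$

has $\mathrm{SIGReg}(f_R)\to0$ as $R\to\infty$.

Suppose affine maps $x\mapsto L_Rx+w_R$ had $\mathrm{SIGReg}\to0$ along a sequence $R\to\infty$. Their characteristic functions would converge almost everywhere along a subsequence, so their laws would converge weakly to $\mathcal N(0,I)$. Tightness would bound $L_R$, $w_R$ and $RL_Re$, and so $L_Re\to0$. Any limit law would then be carried by at most two hyperplanes, a contradiction.

We can therefore fix $R$ with $\mathrm{SIGReg}(f_R)<\inf_{\text{affine}}\mathrm{SIGReg}$. By Proposition 4, $\mathcal L(f_R)\le\inf\mathcal L+O(\delta)$. Every encoder in the statement thus satisfies

$$\mathrm{SIGReg}(f)\le\mathrm{SIGReg}(f_R)+o(1).$$

SIGReg is Lipschitz in the stated distance, so these encoders stay away from all affine maps. ∎

*Proposition 6.* For $d\le n$, the proof of (6) applies to $s$ times a coordinate projection, which gives $\inf\mathcal L\le\mathcal L_*+O(\delta^2)$. The matching lower bound is (8). For $d>n$, Proposition 3 and (8) bound $\Phi$ below by a positive constant once $\delta$ is small. Then (7) gives the claim. ∎
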